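\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bi}{\mathbf i}
\newcommand{\bj}{\mathbf j}

\title{A $(1-1/\sqrt2)^2$ Barrier for Approximating Symmetric Nash
Equilibria with Auxiliary Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet*{SJF26} compute a symmetric $(1-1/\sqrt2+\delta)$-approximate
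Nash equilibrium of an $n\times n$ symmetric game by solving a constant
number of auxiliary zero-sum games. We formalize this method and prove,
unconditionally, that it cannot pass the square of that constant: every
guarantee below $(1-1/\sqrt2)^2\approx0.0858$ requires $\Theta(n)$
auxiliary games, even if they are chosen adaptively and solved exactly.
If the auxiliary payoffs may be arbitrary functions of small submatrices
and the games are solved to fixed accuracy, then $\Omega(n/\log n)$ games
are still required for error $1/1000$.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

Zero-sum games are solved by linear programming, whereas finding a Nash
equilibrium of a general bimatrix game is
$\mathsf{PPAD}$-complete~\citep*{DGP09,CDT09}. Additive approximation lies
between the two. Every constant error can be reached in quasi-polynomial
time~\citep*{LMM03}, and under the exponential-time hypothesis for
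$\mathsf{PPAD}$ some small, unspecified constant cannot be reached in
polynomial time~\citep{Rub16}. Much of the progress on polynomial-time
guarantees has come from solving zero-sum games derived from the input
and mixing their solutions.

We study this approach for \emph{symmetric bimatrix games} $(A,A^\top)$
with $A\in[0,1]^{n\times n}$. The goal is a mixed strategy $p$ with small
\[
  \Reg(p)\coloneqq\max_{i\in[n]}(Ap)_i-p^\top Ap .
\]
The profile $(p,p)$ is an $\eps$-approximate Nash equilibrium exactly when
$\Reg(p)\le\eps$.

\paragraph{The zero-sum frontier.}
\citet*{SJF26} recently lowered the guarantee for this problem from
$1/3+\delta$~\citep{KS11} to $1-1/\sqrt2+\delta\approx0.29289+\delta$.
They first solve the \emph{saddle-gap game}, in which a pair $(i,j)$ earns
$A_{ih}-A_{hj}$ against an action $h$. They then repair the resulting
strategy by solving zero-sum games on near-best-response sets. The
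algorithm performs no other optimization, its analysis holds for any
optimal solutions, and the number of games does not depend on $n$.

This invites longer tuples, other combinations of entries, other
restrictions, and more rounds. We ask how far all such variations can go.
\begin{quote}
\emph{What error can a bounded number of auxiliary zero-sum games
guarantee?}
\end{quote}
The known hardness results suggest that the answer is positive, but their
constants are too small to say anything about the range in which
algorithms operate.

\paragraph{Our contribution.}
We show that the answer is at least
\[
  \eps_0\coloneqq\Bigl(1-\frac1{\sqrt2}\Bigr)^2=\frac32-\sqrt2
  \approx0.08579 .
\]
Thus the algorithm of \citet{SJF26} is within a factor $2+\sqrt2$ of the
best that its method allows. Below $\eps_0$ the method needs linearly many
games, which is enough to uncover the entire input.

\subsection{Our Results}\label{sec:results}

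A \emph{zero-sum algorithm} learns about actions only by solving auxiliary
games. In an auxiliary game of width $k$, each player chooses a $k$-tuple
of actions. The payoff is a function of the entries of $A$ between the two
tuples and of the entries between the tuples and the actions found
earlier. Each coordinate may be restricted, for instance to a
near-best-response set. The game is \emph{linear} if the payoff function
is affine and the restrictions are convex. Computation between calls is
free. Section~\ref{sec:prelim} gives the formal definitions.

\begin{theorem}[Main result]\label{thm:main}
Let $0<\gamma<\eps_0$, $k\ge1$ and $n\ge3$. Consider a deterministic
zero-sum algorithm that solves at most $\gamma^2n/(10k)$ linear auxiliary
games of width $k$. There are a matrix $A\in[0,1]^{n\times n}$ and a choice
of exactly optimal solutions to these games for which its output $p$
satisfies $\Reg(p)>\eps_0-\gamma$.
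\end{theorem}

The linear dependence on $n$ is optimal.

\begin{corollary}\label{cor:count}
Fix $k\ge2$ and $\eps\ge0$. The number of linear auxiliary games of width
$k$ that a deterministic zero-sum algorithm must solve to guarantee a
symmetric $\eps$-approximate Nash equilibrium is $O(1)$ if
$\eps>1-1/\sqrt2$, and $\Theta(n)$ if $\eps<(1-1/\sqrt2)^2$.
\end{corollary}

If the solver has a small tolerance, the same constant applies to
nonlinear auxiliary games and randomized algorithms, and one explicit
matrix is hard for all of them.

\begin{theorem}\label{thm:approx}
Let $k\ge1$, $0<\delta\le1$ and $n\ge3$. There are a matrix
$A\in[0,1]^{n\times n}$ and a $\delta$-solver such that every zero-sum
algorithm that solves at most $\delta(n-1)/(10k)$ auxiliary games of width
$k$ outputs a strategy with $\Reg(p)\ge\eps_0$. For a second matrix and
solver, the output is not an $\eps$-well-supported equilibrium for any
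$\eps<1/4$.
\end{theorem}

Finally, we let the algorithm use the names of the actions and the entries
within a tuple, and output any profile, symmetric or not. A
\emph{$k$-local game} is a zero-sum game between $k$-tuples whose payoff
is an arbitrary function of the two tuples and the submatrix they induce.
One such game can search all $k$-tuples for a pattern. A barrier remains,
with a smaller constant.

\begin{theorem}\label{thm:local}
Suppose that a randomized algorithm finds a $1/1000$-approximate Nash
equilibrium of every $n\times n$ symmetric game with probability at least
$2/3$, given any $\delta$-solver for $k$-local games. Then it makes
$\Omega\bigl(\delta^2n/(k^2\log n)\bigr)$ calls.
\end{theorem}

These theorems limit a method and are not running-time lower bounds. They
show that no analysis using only the optimality of the auxiliary solutions
can establish a better guarantee.

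\subsection{Technical Overview and Proof Strategy}

\paragraph{A ladder with two kinds of steps.}
The game of naming the larger integer has no good approximate equilibrium
away from its largest action. It is nevertheless easy for a zero-sum
algorithm, because a solver must return that action. We need a game that
pushes equilibria to the top without pushing minimax solutions there.

In our \emph{ladder game}, only odd actions can be outbid. An odd action
pays $1$ to an opponent above it and earns $\beta$ from that opponent. An
even action does neither. A population of odd actions has regret because
its lowest members are outbid. Even actions remove the incentive to climb,
but they give up $\beta$. The best compromise has regret
$\beta(1-\beta)/(2+2\beta)$, which is $\eps_0$ at $\beta=\sqrt2-1$.

\paragraph{Averaging away one exception.}
Seen from below, an even action $m$ looks like every action above it. The
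only exception is $m+1$, which earns $\beta$ against $m$. If we cut the
ladder at $m$ and solve an auxiliary game, the solution can therefore be
exploited only through $m+1$. We average the solutions for many cuts.
Minimax guarantees survive averaging, and each tuple is exceptional for
few cuts. Nash equilibria cannot be averaged in this way, which is the
source of the separation.

\paragraph{From approximate to exact solutions.}
We next add starred copies of the even actions, for which the exception
is removed. They are available only inside mixtures that give each of them
small probability, so they barely affect regret. A greedy choice of cuts
makes the averaged solution such a mixture. It is then an exact solution,
and we include it in the game as a pure action.

\paragraph{Local games.}
Entries within a tuple distinguish odd actions from even ones, so
Theorem~\ref{thm:local} needs a different instance. We hide a path along
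which concentrated strategies are pushed forward and dispersed strategies
backward. A solver based on sampling behaves almost identically on two
inputs whose paths have different ends.

\section{Related Work}\label{sec:related}

Zero-sum subproblems recur throughout the approximation literature.
\citet*{BBM10} start from the difference of the two payoff matrices. The
descent method of \citet{TS08} solves a minimax problem for each direction
and reaches $0.3393+\delta$. It was refined to $1/3+\delta$ by
\citet*{DFM23} and to about $0.30954+\delta$ by \citet{LL26}. For symmetric
equilibria, the closest work is \citet{SJF26}, who suggest other weight
schedules, other repair rules, and the joint distribution of the
saddle-gap solution as routes to improvement. Our model allows arbitrary
weights and gives the algorithm the joint distribution.

Explicit barriers are known for particular techniques. They include $1/2$
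for strategies of small support~\citep*{FNS07}, $1/2$ for fictitious
play~\citep*{GSSV13}, and $0.3393$ for the Tsaknakis--Spirakis
algorithm~\citep{CDHLL21}. Broader lower bounds hold at small, unspecified
constants. Besides \citet{Rub16}, these include the bound of \citet{KM18}
for oblivious rounding of sum-of-squares relaxations, and the $n^{2-o(1)}$
communication and query bound of \citet{GR18}. Combined with sublinear
zero-sum solvers~\citep{GK95}, the latter already shows that a few
approximately solved linear games cannot give arbitrarily small error in
general bimatrix games. That argument gives no useful constant. It also
does not apply to exact solvers or to local games, where one call may
depend on every entry. We know of no earlier explicit barrier for
auxiliary zero-sum games as a class.

We borrow several ideas. Letting each call advance only a few steps along
a chain is the resisting-oracle method of convex
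optimization~\citep{NY83}. A forward flow along a path surrounded by a
backward flow, as in Section~\ref{sec:local}, goes back to
\citet*{HPV89}. Rewiring a path to move its end is also used by
\citet{GR18}. For infinite games, \citet{Levy20}, building on
\citet{ST18}, shows that separately continuous payoffs do not guarantee
approximate equilibria.

\section{Preliminaries}\label{sec:prelim}

A profile is an $\eps$-approximate Nash equilibrium if neither player can
gain more than $\eps$ by deviating. It is $\eps$-well-supported if every
action in use is within $\eps$ of a best response.

A \emph{zero-sum algorithm} keeps a set $Q\subseteq[n]$ of \emph{known}
actions, initially empty, and sees $n$ and the submatrix $A_{Q,Q}$. The
\emph{signature} of an action $i$ is
$\phi(i)\coloneqq(A_{iq},A_{qi})_{q\in Q}$.

\begin{definition}\label{def:aux}
An \emph{auxiliary game of width $k$} is specified by sets
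$C_1,\dots,C_k,C'_1,\dots,C'_k$ of signatures and a function $\Psi$. The
maximizer chooses $\bi\in[n]^k$ with $\phi(i_r)\in C_r$ for all $r$, and
the minimizer chooses $\bj\in[n]^k$ with $\phi(j_s)\in C'_s$ for all $s$.
Such tuples are \emph{admissible}. The payoff is
\[
  H(\bi,\bj)\coloneqq\Psi\Bigl((\phi(i_r))_r,\ (\phi(j_s))_s,\
  (A_{i_rj_s},A_{j_si_r})_{r,s}\Bigr).
\]
The game is \emph{linear} if all the sets are closed and convex and $\Psi$
is affine.
\end{definition}

In each call the algorithm specifies an auxiliary game. If some player has
no admissible tuple, the solver reports this. Otherwise it returns a
distribution over admissible tuples for each player, and all actions that
occur in them become known. An \emph{exact solver} returns optimal
strategies. A \emph{$\delta$-solver} accepts games with payoffs in $[-1,1]$
and returns $\sigma,\tau$ with
\[
  \max_{\bi}H(\bi,\tau)-\min_{\bj}H(\sigma,\bj)\le\delta .
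\]
The output is any distribution on $Q$. A guarantee must hold for every
solver of the given kind.

The saddle-gap game is linear of width two. If $p$ is supported on $Q$,
then $(Ap)_i$ and $(A^\top p)_i$ are linear functions of $\phi(i)$. Hence
each of the following takes one linear game of width one: finding a best
response to $p$; solving $A$ on a near-best-response set $B$ of $p$; and
finding a descent direction for $\Reg$ by solving
$\min_q\max_{i\in B}\{(Aq)_i-q^\top Ap-p^\top Aq\}$. In particular, the
algorithm of \citet{SJF26} with $K$ repairs is a zero-sum algorithm with
at most $2K+1$ calls.

\section{The Ladder Game}\label{sec:ladder}

Fix $\beta\in(0,1)$. For positive integers $i,j$, define
\[
  L_{ij}\coloneqq
  \begin{cases}
    1 & \text{if $j$ is odd and $j<i$},\\
    \beta & \text{if $i$ is odd and $j\ge i-1$},\\
    0 & \text{otherwise}.
  \end{cases}
\]
The first two cases are disjoint. We first show that a strategy has large
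regret whenever the ladder extends beyond its support.

\begin{lemma}\label{lem:regret}
Let $p$ be a distribution on $[2D]$, and let
$M\coloneqq\max_{i\le2D+1}(Lp)_i$. Then
\[
  M-p^\top Lp\ge\frac{\beta(1-\beta)}{2(1+\beta)} .
\]
For $\beta=\sqrt2-1$ the right-hand side is $\eps_0$. For $\beta=1/2$,
some action $i$ in the support of $p$ has $(Lp)_i\le M-1/4$.
\end{lemma}

\begin{proof}
Put $p_j=0$ outside $[2D]$. For $0\le t\le D+1$, let
\[
  X_t\coloneqq\sum_{j<2t,\ j\text{ odd}}p_j,
  \qquad
  R_t\coloneqq\sum_{j\ge2t}p_j .
\]
Then $X_0=0$, $R_0=1$, $X_{D+1}=X_D$, $R_{D+1}=0$, and
\begin{equation}\label{eq:payoffs}
  (Lp)_{2t}=X_t\quad(1\le t\le D),\qquad
  (Lp)_{2t+1}=X_t+\beta R_t\quad(0\le t\le D).
\end{equation}
In particular $\beta\le M\le1$. By \eqref{eq:payoffs} and $X_t+R_t\le1$,
\begin{equation}\label{eq:envelope}
  X_t\le f(R_t)\quad(0\le t\le D+1),
  \qquad\text{where } f(r)\coloneqq\min\{1-r,\ M-\beta r\}.
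\end{equation}

We have $p_{2t}+p_{2t+1}=R_t-R_{t+1}$ and $p_{2t+1}=X_{t+1}-X_t$.
Summation by parts gives
\begin{align*}
  p^\top Lp
  &=\sum_{t=0}^D X_t(R_t-R_{t+1})+\beta\sum_{t=0}^D(X_{t+1}-X_t)R_t\\
  &=\sum_{t=0}^D(X_t+\beta X_{t+1})(R_t-R_{t+1})\\
  &\le(1+\beta)\sum_{t=0}^D\frac{X_t+X_{t+1}}2\,(R_t-R_{t+1})
  \ \le\ (1+\beta)\int_0^1f(r)\,dr .
\end{align*}
The first inequality uses $\beta<1$ and $X_t\le X_{t+1}$. The second uses
\eqref{eq:envelope} and the fact that trapezoids underestimate the
integral of the concave function $f$.

Write $d\coloneqq1-M\in[0,1-\beta]$. Then
$f(r)=1-r-\max\{0,d-(1-\beta)r\}$, so its integral is
$\frac12-\frac{d^2}{2(1-\beta)}$. Consequently,
\begin{align*}
  M-p^\top Lp
  &\ge\frac{1-\beta}2-d+\frac{(1+\beta)d^2}{2(1-\beta)}\\
  &=\frac{\beta(1-\beta)}{2(1+\beta)}
   +\frac{1+\beta}{2(1-\beta)}\Bigl(d-\frac{1-\beta}{1+\beta}\Bigr)^2 .
\end{align*}
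At $\beta=\sqrt2-1$ the first term is $(\sqrt2-1)^2/2=\eps_0$.

Now let $\beta=1/2$. Let $2t$ be the smallest even action in the support,
with $t=D$ if there is none, and put $x\coloneqq X_t$. Then $R_t=1-x$, so
$M\ge(1+x)/2$. If $x\ge1/2$, the smallest action in the support is odd and
earns $1/2\le M-1/4$. If $x<1/2$, then $2t$ is in the support and earns
$x\le M-1/4$.
\end{proof}

The second property is that an even action can stand in for all but one of
the actions above it.

\begin{lemma}\label{lem:cut}
Let $m$ be even, $j\le m$ and $i\ge m$. Then $L_{ji}=L_{jm}$. Moreover,
$L_{ij}=L_{mj}$ unless $(i,j)=(m+1,m)$.
\end{lemma}

\begin{proof}
If $j$ is odd, then $j<m\le i$, so $L_{ij}=1$ and $L_{ji}=\beta$ for all
$i\ge m$. If $j$ is even, then $L_{ji}=0$. In this case $L_{ij}\ne0$
requires $i$ to be odd and $j\ge i-1$, which forces $(i,j)=(m+1,m)$.
\end{proof}

\section{Warm-up: Approximate Solvers}\label{sec:warmup}

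We now average over cuts. The same argument underlies the exact solver in
the next section.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $A$ be the restriction of $L$ to $[n]$, with $\beta=\sqrt2-1$ for the
first claim and $\beta=1/2$ for the second. Put
$N\coloneqq\lceil4k/\delta\rceil$, so that $2N\le10k/\delta$. Suppose that
$Q\subseteq[h]$, where $h\ge0$ is even and $h+2N\le n$. We show that the
next call can be answered within $[h+2N]$.

Assume that both players have admissible tuples. Let
$m\in\{h+2,h+4,\dots,h+2N\}$, and let $\bi\wedge m$ be obtained from $\bi$
by replacing every coordinate above $m$ with $m$. By Lemma~\ref{lem:cut},
all actions from $h+2$ upward have the same signature. Hence $\bi\wedge m$
has the same signatures as $\bi$, and is admissible whenever $\bi$ is.

Restrict the auxiliary game to tuples in $[m]^k$, and let $v_m$ be its
value and $\sigma_m,\tau_m$ optimal strategies. If $\bi$ is admissible and
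does not contain $m+1$, then Lemma~\ref{lem:cut} gives
\[
  H(\bi,\tau_m)=H(\bi\wedge m,\tau_m)\le v_m .
\]
A given tuple contains $m+1$ for at most $k$ values of $m$, and for those
$H(\bi,\tau_m)\le v_m+2$. Let bars denote averages over the $N$ values of
$m$. We obtain $H(\bi,\bar\tau)\le\bar v+2k/N$, and in the same way
$H(\bar\sigma,\bj)\ge\bar v-2k/N$. Since $4k/N\le\delta$, the pair
$(\bar\sigma,\bar\tau)$ is a valid answer.

After $T\le\delta(n-1)/(10k)$ calls, $Q\subseteq[2NT]$ and $2NT+1\le n$.
Both claims follow from Lemma~\ref{lem:regret}.
\end{proof}

\section{The Lower Bound for Exact Solvers}\label{sec:exact}

An exact solution on the ladder may have to use all of its steps. We avoid
this by enlarging the action set. Throughout this section,
$\beta=\sqrt2-1$ and $N$ is a positive integer.

\subsection{The Starred Ladder}

An \emph{item} is a positive integer or a symbol $m^*$ with $m$ even. The
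\emph{position} of $m$ and of $m^*$ is $m$. Extend $L$ to items by treating
$m^*$ as a copy of $m$, except that
\[
  L(m+1,m^*)\coloneqq0 .
\]
Extend $L$ bilinearly to finitely supported distributions on items, and let
\[
  P\coloneqq\{z:\ z(m^*)\le1/N\text{ for every even }m\}.
\]
The \emph{starred ladder} is the infinite symmetric game whose \emph{pure}
actions are the points of $P$, with payoffs $L(z,z')\in[0,1]$. The
\emph{height} of $z$ is the largest position in its support.

For even $m$, let $\rho_m z$ be obtained from $z$ by moving all mass at
positions $m$ and above to $m^*$. The set $P_m\coloneqq\rho_m(P)$ is a
polytope. It consists of the distributions on $m^*$ and the items of
position below $m$ such that $z(\ell^*)\le1/N$ for every even $\ell<m$. The
mass on $m^*$ is unrestricted. Points of $P_m$ put no mass on the unstarred
item $m$, so the exception in Lemma~\ref{lem:cut} does not arise, and
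\begin{equation}\label{eq:retract}
  L(z,z')=L(\rho_mz,z'),\qquad L(z',z)=L(z',\rho_mz)
  \qquad(z\in P,\ z'\in P_m).
\end{equation}

\begin{lemma}\label{lem:exact}
Let $Q\subseteq P$ be a finite set of actions of height at most $h$, where
$h\ge0$ is even. Consider a linear auxiliary game of width $k$ over the
starred ladder, relative to $Q$, in which both players have admissible
tuples. It has a pure saddle point whose coordinates have height at most
$h+16kN^2$.
\end{lemma}

\begin{proof}
The formulas for $\phi$ and $H$ make sense for all finitely supported
distributions on items. The map $\phi$ is linear, and $H(\bx,\by)$ is
affine in $\bx$ and affine in $\by$.

Let $W$ be the set of the $8kN^2$ even numbers following $h$, and let
$m\in W$. Since $Q\subseteq P_m$, equation~\eqref{eq:retract} gives
$\phi(\rho_mz)=\phi(z)$. The tuples in $P_m^k$ that satisfy a player's
signature restrictions thus form a nonempty compact convex set. By the
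minimax theorem, $H$ has a saddle point $(\bx^m,\by^m)$ on these two sets,
with some value $v_m$. For all admissible $\bx,\by\in P^k$,
equation~\eqref{eq:retract} yields
\[
  H(\bx,\by^m)=H(\rho_m\bx,\by^m)\le v_m
  \le H(\bx^m,\rho_m\by)=H(\bx^m,\by).
\]
Averaging over any nonempty $S\subseteq W$ gives
\[
  H(\bx,\bar\by)\le\bar v\le H(\bar\bx,\by)
  \qquad\text{for all admissible }\bx,\by\in P^k .
\]
The coordinatewise averages $\bar\bx,\bar\by$ satisfy the signature
restrictions by convexity. They form the required saddle point provided
that their coordinates belong to $P$. We choose $S$ to ensure this.

Say that $m$ \emph{loads} an even $\ell<m$ if one of the $2k$ coordinates
of $(\bx^m,\by^m)$ has mass greater than $1/(2N)$ on $\ell^*$. Each $m$
loads at most $2k(2N-1)\le4kN-1$ numbers. Repeatedly move the largest
remaining element of $W$ into $S$ and discard the numbers that it loads.
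Each step uses up at most $4kN$ elements, so we can continue until
$|S|=2N$. No element of $S$ loads another.

Fix a coordinate and an even $\ell$. If $\ell\notin S$, every term of the
average has mass at most $1/N$ on $\ell^*$. If $\ell\in S$, the term
$m=\ell$ contributes at most $1/|S|=1/(2N)$ to the average, and every other
term has mass at most $1/(2N)$ on $\ell^*$. In both cases the average has
mass at most $1/N$ on $\ell^*$.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $N\coloneqq\lceil1/(2\gamma)\rceil$. Since $\gamma<0.1$, we have
$N\le0.6/\gamma$. Give the algorithm the number $n$ and run it on the
starred ladder. Report infeasibility when it occurs, and answer all other
calls by Lemma~\ref{lem:exact}. After $T\le\gamma^2n/(10k)$ calls, there
are at most $2kT$ known actions, all of height at most
$h\coloneqq16kN^2T$. Note that
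\[
  2kT+h\le18kN^2T\le0.65\,n\le n-1 .
\]

Let $A$ be the finite subgame whose actions are the known actions and the
point masses at $1,\dots,n-|Q|$, with duplicates kept. It has $n$ actions
and contains $1,\dots,h+1$. Every answer remains correct for $A$: a saddle
point remains a saddle point when other actions are removed, and an
infeasible restriction remains infeasible. The run is therefore a run on
$A$ with an exact solver.

Let $p$ be the output, and let $z\coloneqq\sum_{q\in Q}p_q\,q\in P$. Let
$\tilde z$ be the distribution on $[h]$ obtained from $z$ by erasing the
stars. Erasing stars can only increase payoffs, so
\[
  p^\top Ap=L(z,z)\le L(\tilde z,\tilde z).
\]
The payoff of an integer action $i$ changes only through the mass on
$(i-1)^*$, so $L(i,z)\ge L(i,\tilde z)-\beta/N$. Applying
Lemma~\ref{lem:regret} to $\tilde z$ and using $\beta<1/2$, we conclude
that
\[
  \Reg(p)\ge\eps_0-\beta/N>\eps_0-\gamma. \qedhere
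\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
For $\eps>1-1/\sqrt2$, the algorithm of \citet{SJF26} needs a number of
repairs that depends only on $\eps$, and Section~\ref{sec:prelim} places it
in our model. For $\eps<\eps_0$, Theorem~\ref{thm:main} with
$\gamma=(\eps_0-\eps)/2$ gives the lower bound. For the upper bound, obtain
any action with one call. Then repeatedly compute a symmetric equilibrium
of $A_{Q,Q}$ and request a best response to it. Either the response is not
profitable and we have an exact equilibrium, or $Q$ grows.
\end{proof}

\section{Arbitrary Local Auxiliary Games}\label{sec:local}

A \emph{$k$-local game} is specified by two nonempty subsets of $[n]^k$ and
a rule that determines $H(\bi,\bj)\in[-1,1]$ from $\bi$, $\bj$ and the
principal submatrix of $A$ on their coordinates. A $\delta$-solver, which
may be randomized, returns strategies as before. It also reveals the full
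row and column of $A$ for every action that occurs in them. The algorithm
may output any profile.

\subsection{The Hidden-Path Game}

Take $B$ \emph{blocks}, each a directed path on $11$ vertices, and a
permutation $\pi$ of $[B]$. For every $b$ with $\pi(b)\ne1$, join the last
vertex of block $b$ to the first vertex of block $\pi(b)$. The result is
one path together with cycles of length at least $11$. The path starts at
the first vertex $o$ of block $1$ and ends in block $\pi^{-1}(1)$. We call
the successor of a vertex its $+$ neighbor, and the predecessor its $-$
neighbor.

The actions are the pairs $(v,s)$, with \emph{location} a vertex $v$ and
\emph{direction} $s\in\{+,-\}$, and an action $O$ with location $o$ and
direction $-$. We take $B=\lfloor(n-1)/22\rfloor$ and add copies of $O$ to
reach $n$ actions.

An action with location $w$ and direction $s$ \emph{emits} $1$ at the $s$
neighbor of $w$, $4/5$ at $w$, $16/25$ at the other neighbor of $w$, and $0$
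elsewhere. Let $g(v)$ be the opponent's expected emission at $v$. The
payoffs of the symmetric game $A^\pi$ are
\[
  (v,+):\ g(v),\qquad
  (v,-):\ \frac{g(v)}2+\frac{17}{60},\qquad
  O:\ \frac{32}{60}.
\]

\begin{lemma}\label{lem:path}
In every $1/1000$-approximate Nash equilibrium of $A^\pi$, both players put
probability at least $0.94$ on the action $(v,+)$ whose location is the end
of the path.
\end{lemma}

\begin{proof}
Call an action \emph{good} for a player if its payoff is less than $1/60$
below the best. Each player puts probability at most $0.06$ on actions
that are not good. Let a player's \emph{level} be
$\mu\coloneqq\max_vg(v)$, for the function $g$ that this player faces.
Comparing with other locations and with $O$, every good action $(v,s)$
satisfies
\begin{equation}\label{eq:good}
  g(v)>\mu-\tfrac1{30}\qquad\text{and}\qquad g(v)>\tfrac7{15}.
\end{equation}

Suppose that one player has level above $8/15$. For this player $O$ is not
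good, and all good actions have $g(v)>1/2$. Vertices at distance at least
three have $g(v)+g(v')\le1$, so all good locations are within distance one
of a common vertex. The other player's level is then at least
$0.94\cdot16/25>3/5$. Repeating the argument, both levels exceed $3/5$. At
such a level $\mu/2+17/60<\mu-1/60$, so all good actions have direction
$+$. If instead both levels are at most $8/15$, then
$\mu\le\mu/2+16/60$, so all good actions have direction $-$. In either
case, let $s$ be the common direction.

Call a vertex \emph{occupied} if it is the location of a good action of
either player. We claim that if $(v,s)$ is good and $v$ has an $s$ neighbor
$v'$, then $v$ has an occupied neighbor on the other side. Otherwise, the
opponent's good actions that emit at $v$ are located at $v$ or $v'$, and
each emits $5/4$ times as much at $v'$ as at $v$. Hence
\[
  g(v')-g(v)\ge\tfrac54\bigl(g(v)-0.06\bigr)-g(v)
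  >\tfrac7{60}-\tfrac3{40}=\tfrac1{24},
\]
contradicting \eqref{eq:good}.

Since $\sum_vg(v)\le61/25<6\cdot7/15$, each player occupies at most five
vertices other than $o$. No cycle is therefore fully occupied, and the
occupied vertices split into maximal directed paths. If $s=-$, the claim
shows that the last vertex of each such path is $o$. Then only $o$ is
occupied, and $g(o)\ge0.94\cdot4/5>8/15$, a contradiction. So $s=+$, and
the claim shows that the first vertex of each such path has no successor.
Only the end of the hidden path is occupied.
\end{proof}

\subsection{A Sampling Solver}

We use the randomized method of \citet{GK95} in the following form. It
follows by adding the two players' high-probability regret bounds for
exponential weights~\citep[Corollary~4.2]{CBL06}.

\begin{lemma}\label{lem:hedge}
There are $J=O(k\log n/\delta^2)$ and $\eta>0$, depending only on
$k,n,\delta$, with the following property. Let $H$ be a zero-sum game with
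payoffs in $[-1,1]$ and at most $n^k$ actions per player. For $t=1,\dots,J$,
draw $\bi_t$ and $\bj_t$ independently, with probabilities proportional to
\[
  \exp\Bigl(\eta\sum_{r<t}H(\bi,\bj_r)\Bigr)
  \qquad\text{and}\qquad
  \exp\Bigl(-\eta\sum_{r<t}H(\bi_r,\bj)\Bigr).
\]
With probability at least $1-n^{-2}$, the two empirical distributions have
duality gap at most $\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let the algorithm make $T$ calls, where we may assume $T\le n$. Our solver
returns the empirical distributions of Lemma~\ref{lem:hedge} when they are
valid, and exact optimal strategies otherwise. Except with probability
$1/n$, the interaction agrees with the \emph{ideal run}, in which the
empirical distributions are always returned. Call an action \emph{drawn} if
it occurs in a sampled tuple. We also count a most likely action of the
output's row strategy as a final draw. At most $Z\coloneqq2kJT+1$ actions
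are drawn. By Lemma~\ref{lem:path}, a successful run draws an action from
block $\pi^{-1}(1)$. (We assign $O$ to no block; its row and column do not
depend on $\pi$.)

Choose $\pi$ and $c\in\{2,\dots,B\}$ uniformly and independently. Put
$a\coloneqq\pi^{-1}(1)$ and $b\coloneqq\pi^{-1}(c)$, and let $\pi'$ be $\pi$
with its values at $a$ and $b$ exchanged. The matrices $A^\pi$ and
$A^{\pi'}$ differ only in entries between block $c$ and blocks $a,b$.

Let $E$ be the event that the ideal run on $\pi$ draws from block $c$ or
block $\pi^{-1}(c)=b$. This run and $\pi$ are independent of $c$, so
$\Pr[E]\le2Z/(B-1)$. Let $E'$ be the event that the ideal run on $\pi'$
draws from block $c$ or block $\pi'^{-1}(c)=a$. Since $(\pi',c)$ is
distributed as $(\pi,c)$, the same bound holds for $\Pr[E']$.

Couple the two runs, using the same coins for the algorithm. Suppose that
their draws so far agree and avoid blocks $a,b,c$. Then all rows and
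columns of drawn actions agree, so both runs are solving the same local
game. For the next draw, every tuple that avoids block $c$ has the same
weight in both runs. The two draws thus have the same law conditional on
avoiding block $c$, and we couple them to be equal whenever both avoid it.
Consequently, at the first draw where either run meets one of the blocks
$a,b,c$, some run meets block $c$ or the two draws coincide. In both cases
$E$ or $E'$ occurs.

The ideal run on $\pi$ therefore draws from block $a$ with probability at
most $4Z/(B-1)$. It follows that
\[
  \frac23\le\frac{4(2kJT+1)}{B-1}+\frac1n,
\]
which gives $T=\Omega(n/(kJ))=\Omega\bigl(\delta^2n/(k^2\log n)\bigr)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The best error that a bounded number of linear auxiliary zero-sum games can
guarantee for symmetric equilibria lies between $(1-1/\sqrt2)^2$ and
$1-1/\sqrt2$. We have not determined its exact value. An algorithm that
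beats the lower endpoint must solve linearly many games or use something
outside Definition~\ref{def:aux} and the solver's guarantee, such as
entries within a tuple or a particular choice among optimal solutions.

Our bound for local games and arbitrary profiles is much smaller, and it
would be useful to know whether that difference is real. We also do not
know whether a single threshold separates the errors that need $O(1)$
auxiliary games from those that need $\Theta(n)$.

\begin{thebibliography}{99}

\bibitem[Bosse et~al.(2010)Bosse, Byrka, and Markakis]{BBM10}
H.~Bosse, J.~Byrka, and E.~Markakis.
New algorithms for approximate Nash equilibria in bimatrix games.
\emph{Theoretical Computer Science}, 2010.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CBL06}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Chen et~al.(2009)Chen, Deng, and Teng]{CDT09}
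X.~Chen, X.~Deng, and S.-H. Teng.
Settling the complexity of computing two-player Nash equilibria.
\emph{Journal of the ACM}, 2009.

\bibitem[Chen et~al.(2021)]{CDHLL21}
Z.~Chen, X.~Deng, W.~Huang, H.~Li, and Y.~Li.
On tightness of the Tsaknakis--Spirakis algorithm for approximate Nash
equilibrium. In \emph{SAGT}, 2021.

\bibitem[Daskalakis et~al.(2009)Daskalakis, Goldberg, and Papadimitriou]{DGP09}
C.~Daskalakis, P.~W. Goldberg, and C.~H. Papadimitriou.
The complexity of computing a Nash equilibrium.
\emph{SIAM Journal on Computing}, 2009.

\bibitem[Deligkas et~al.(2023)Deligkas, Fasoulakis, and Markakis]{DFM23}
A.~Deligkas, M.~Fasoulakis, and E.~Markakis.
A polynomial-time algorithm for $1/3$-approximate Nash equilibria in
bimatrix games. \emph{ACM Transactions on Algorithms}, 2023.

\bibitem[Feder et~al.(2007)Feder, Nazerzadeh, and Saberi]{FNS07}
T.~Feder, H.~Nazerzadeh, and A.~Saberi.
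Approximating Nash equilibria using small-support strategies.
In \emph{EC}, 2007.

\bibitem[Goldberg et~al.(2013)Goldberg, Savani, S{\o}rensen, and Ventre]{GSSV13}
P.~W. Goldberg, R.~Savani, T.~B. S{\o}rensen, and C.~Ventre.
On the approximation performance of fictitious play in finite games.
\emph{International Journal of Game Theory}, 2013.

\bibitem[G{\"o}{\"o}s and Rubinstein(2018)]{GR18}
M.~G{\"o}{\"o}s and A.~Rubinstein.
Near-optimal communication lower bounds for approximate Nash equilibria.
In \emph{FOCS}, 2018. arXiv:1805.06387.

\bibitem[Grigoriadis and Khachiyan(1995)]{GK95}
M.~D. Grigoriadis and L.~G. Khachiyan.
A sublinear-time randomized approximation algorithm for matrix games.
\emph{Operations Research Letters}, 1995.

\bibitem[Hirsch et~al.(1989)Hirsch, Papadimitriou, and Vavasis]{HPV89}
M.~D. Hirsch, C.~H. Papadimitriou, and S.~A. Vavasis.
Exponential lower bounds for finding Brouwer fixed points.
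\emph{Journal of Complexity}, 1989.

\bibitem[Kontogiannis and Spirakis(2011)]{KS11}
S.~Kontogiannis and P.~Spirakis.
Approximability of symmetric bimatrix games and related experiments.
In \emph{SEA}, 2011.

\bibitem[Kothari and Mehta(2018)]{KM18}
P.~K. Kothari and R.~Mehta.
Sum-of-squares meets Nash: Lower bounds for finding any equilibrium.
In \emph{STOC}, 2018.

\bibitem[Levy(2020)]{Levy20}
Y.~J. Levy. On games without approximate equilibria.
\emph{International Journal of Game Theory}, 49:1125--1128, 2020.

\bibitem[Li and Li(2026)]{LL26}
D.~Li and H.~Li.
A simple algorithm breaking the $1/3$ barrier for approximate Nash
equilibria in bimatrix games. arXiv:2610.05317, 2026.

\bibitem[Lipton et~al.(2003)Lipton, Markakis, and Mehta]{LMM03}
R.~J. Lipton, E.~Markakis, and A.~Mehta.
Playing large games using simple strategies. In \emph{EC}, 2003.

\bibitem[Nemirovski and Yudin(1983)]{NY83}
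A.~S. Nemirovski and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem[Rubinstein(2016)]{Rub16}
A.~Rubinstein.
Settling the complexity of computing approximate two-player Nash
equilibria. In \emph{FOCS}, 2016.

\bibitem[Simon and Tomkowicz(2018)]{ST18}
R.~S. Simon and G.~Tomkowicz.
A Bayesian game without $\epsilon$-equilibria.
\emph{Israel Journal of Mathematics}, 227:215--231, 2018.

\bibitem[Soleymani et~al.(2026)Soleymani, Jaillet, and Farina]{SJF26}
A.~Soleymani, P.~Jaillet, and G.~Farina.
Breaking the $1/3$ barrier for approximate Nash equilibria in symmetric
bimatrix games. arXiv:2610.25524, 2026.

\bibitem[Tsaknakis and Spirakis(2008)]{TS08}
H.~Tsaknakis and P.~G. Spirakis.
An optimization approach for approximate Nash equilibria.
\emph{Internet Mathematics}, 2008.

\end{thebibliography}

\end{document}
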